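\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\K}{\m{K}}
\newcommand{\W}{\m{W}}
\newcommand{\x}{\m{x}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{An Elementary Proof of the Power-Law Spectrum\\ of Polynomial Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

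\begin{document}
\maketitle

\begin{abstract}
Solvable models of neural scaling laws start from features whose covariance eigenvalues decay like a power of the index. Paquette, Xiao and Zhu proved that such decay passes through a random layer. Take $\x\sim N(0,\m H)$ with $\lambda_j(\m H)\asymp j^{-\alpha}$, $\alpha>1$, a Gaussian matrix $\W$ with $d$ columns and sufficiently many rows, and a polynomial $f$ of degree $p$. Then the $j$-th eigenvalue of $\E_{\x}[\frac1d f(\W^\top\x)^{\otimes2}]$ has order $(\log^{p-1}(j+1)/j)^\alpha$ for $j\le c_1d\log^{-(p+1)}d$, and for $p\ge2$ it stays within a polylogarithmic factor of this up to $j=d$. We give a short, self-contained proof of the full theorem, in which every tail bound is Markov's or Chebyshev's inequality. The upper bound comes from a trace, the lower bound from a Frobenius norm, and the bound on the smallest eigenvalue from a product of independent projections. The argument also extends the matching bounds to $j\le cd$ and lowers the failure probability from $O(\log^{-4}d)$ to $O(d^{-1/3})$.
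\end{abstract}

\noindent\textbf{Keywords.} random features, power-law spectrum, random matrices, second moment method

\section{Introduction}

The loss of a large neural network is observed to fall like a power of the resources spent on it \cite{kaplan}. Several tractable models trace the exponent back to the eigenvalue decay of the features \cite{bahri,maloney,lin}. To use them for a nonlinear network, one has to know what a layer does to that decay.

The random feature model is the simplest setting for this question. Given data $\x\sim N(0,\m H)$ in $\R^v$, a Gaussian matrix $\W\in\R^{v\times d}$ and an activation $f$ applied to each coordinate, one asks for the eigenvalues of
\[
\K=\frac1d\,\E_{\x}\big[f(\W^\top\x)\,f(\W^\top\x)^\top\big]\in\R^{d\times d}.
\]
Paquette, Xiao and Zhu \cite{pxz} gave the answer when $\lambda_j(\m H)\asymp j^{-\alpha}$ and $f$ is a polynomial of degree $p$. Apart from polylogarithmic losses near $j=d$, the eigenvalue $\lambda_j(\K)$ has the order of
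\[
\mu_j:=\left(\frac{\log^{p-1}(j+1)}{j}\right)^{\alpha}.
\]

We reprove their theorem, in a somewhat stronger form (Theorem~\ref{thm:main}), using two observations. The first is that $\mu_{2j}\asymp\mu_j$, so an estimate for $\lambda_j(\K)$ may ignore $j$ exceptional directions. Operator norms can then be replaced by traces and Frobenius norms, whose expectations are computed entry by entry. The second concerns $\lambda_d(\K)$, where no direction can be ignored. Splitting the coordinates of $\R^v$ into residue classes gives about $\log d$ independent copies of the problem. Each copy controls a random subspace of dimension proportional to $d$, and together they control all of $\R^d$.

\paragraph{Related work}
The linear case appears in \cite{lin}. Wortsman and Loureiro \cite{wortsman} reduce the spectrum of a polynomial kernel operator under power-law data to a divisor count, and Barzilai and Shamir \cite{barzilai} compare the eigenvalues of general kernel matrices with those of the operator.

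The devices used below all have precedents, although we prove each of them here. Tail sums of Gram matrix eigenvalues are compared with population tail sums in \cite{shawe}. Concentration of eigenvalue counts through rank-one changes is as in \cite{guntuboyina}. Identity \eqref{eq:mehler} is a form of Mehler's formula. Lemma~\ref{lem:proj} joins the mean-square contraction behind the randomized Kaczmarz method \cite{strohmer} to an inequality of Sen \cite[Lemma~2]{sen}. The same passage from a product of projections to their sum occurs in the converse of the detectability lemma \cite{anshu}, and the use of logarithmically many independent batches recalls the golfing scheme \cite{gross}.

\paragraph{Comparison with \cite{pxz}}
The only earlier proof we know is the original one, and we keep part of its plan. The principal term $\K_0$, the comparison \eqref{eq:principal} of $\K$ with it, and the appeal to lattice point counts are taken from there. So is the idea of reaching $\lambda_d$ through independence among the rows of $\W$.

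The estimates are different. In \cite{pxz}, the operator norms of dyadic blocks are bounded by hypercontractivity and a concentration inequality for heavy-tailed matrices \cite{jirak}. That method calls for uncorrelated features, so the non-principal terms are first re-expanded in Wick products. A trace is insensitive to correlations between features, and Lemma~\ref{lem:upper} handles all terms and all degrees at once. For the end of the spectrum, \cite{pxz} uses a least singular value theorem \cite{km} and the matrix Chernoff and Bernstein inequalities \cite{tropp}. Lemmas~\ref{lem:lower} and~\ref{lem:proj} take their place. Finally, we need the lattice counts only up to constants, so harmonic sums replace a Tauberian theorem.

\paragraph{Notation}
Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\alpha$, $f$, the parameter $\epsilon$ of Theorem~\ref{thm:main} and the constants in Definition~\ref{def:power}, and on nothing else. Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$, and $\succeq$ is the positive semidefinite order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We set $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$.

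\section{Main results}

\begin{definition}\label{def:power}
A covariance matrix $\m H\in\R^{v\times v}$ has \emph{power-law spectrum with exponent $\alpha$} when $j^\alpha\lambda_j(\m H)$ lies between two positive constants for all $j\in[v]$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\m H$ has power-law spectrum with exponent $\alpha>1$, that the entries of $\W\in\R^{v\times d}$ are independent $N(0,1)$ variables, and that $f$ is a polynomial of degree $p\ge1$. For $p=1$ let $v\ge d$, and for $p\ge2$ let $v\ge d^{1/p+\epsilon}$ with $\epsilon>0$ fixed. There are constants $c,C>0$ such that, for all large $d$, with probability $1-O(d^{-1/3})$,
\begin{align}
\lambda_j(\K)&\le C\mu_j &&\text{for all } 1\le j\le d, \label{eq:upper}\\
\lambda_j(\K)&\ge c\mu_j &&\text{for all } 1\le j\le cd, \label{eq:lower}\\
\lambda_d(\K)&\ge c\,(d\log d)^{-\alpha} &&\text{if } p\ge2. \label{eq:edge}
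\end{align}
\end{theorem}

This contains the main theorem of \cite{pxz}, which reads as follows.

\begin{corollary}[Paquette, Xiao and Zhu]\label{cor:pxz}
Under the same hypotheses there are constants $c_1,\dots,c_4>0$ such that, for all large $d$, with probability $1-O(\log^{-4}d)$,
\begin{equation}\label{eq:pxzhead}
c_2\mu_j\le\lambda_j(\K)\le c_3\mu_j\qquad\text{for all }1\le j\le c_1d\log^{-(p+1)}d,
\end{equation}
and, if $p\ge2$, for all $c_1d\log^{-(p+1)}d<j\le d$,
\begin{equation}\label{eq:pxztail}
c_2\left(\frac{\log^{-2}(j+1)}{j}\right)^{\alpha}\le\lambda_j(\K)\le c_4\left(\frac{\log^{2p}(j+1)}{j}\right)^{\alpha}.
\end{equation}
\end{corollary}

\begin{remark}
Once $\m H$ is diagonal, the proof uses only that the entries of $\W$ are i.i.d.\ and symmetric, with variance one and all moments finite. For diagonal $\m H$ the theorem therefore holds for every such law, with constants depending on it: replace $3^p$ by $(\E W_{11}^4)^p$ throughout.
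\end{remark}

\subsection{Discussion}

\paragraph{Scope and limitations}
For $p\ge2$ and $cd<j\le d$, our two bounds differ by a factor $\log^{p\alpha}d$, against $\log^{(2p+2)\alpha}d$ in \eqref{eq:pxztail}. We have not optimized the logarithm in \eqref{eq:edge}. An intermediate estimate in \cite{pxz} gives $\lambda_d(\K)\gtrsim d^{-\alpha}\log^{2-2\alpha}d$, which is better when $\alpha<2$.

\paragraph{Open questions}
The authors of \cite{pxz} ask for sharp bounds at every index and for universality in $\W$. The results above answer these only in part, since they leave out the indices $j>cd$, asymmetric entries, and non-Gaussian $\W$ with non-diagonal $\m H$. We do not address non-polynomial activations.

\section{Warm-up: the linear case}

Rotating $\x$ and the columns of $\W$ together changes neither $\K$ nor the law of $\W$. From now on we take $\m H=\operatorname{diag}(h_1,\dots,h_v)$ with $h_i\asymp i^{-\alpha}$. For $f(y)=y$ we then have
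\begin{equation}\label{eq:linear}
\K=\frac1d\sum_{i=1}^v h_i\,\m r_i\m r_i^\top,
\end{equation}
where $\m r_i\in\R^d$ is the $i$-th row of $\W$. Two lemmas control such a sum, and we state them so that they apply to every degree $p$.

For $j\ge n\ge 1$ we have $1\le\log(j+1)/\log(n+1)\le1+2\log(j/n)$. Since $\alpha>1$, this gives $(n/j)^\alpha\mu_n\le\mu_j\lesssim(n/j)^{(1+\alpha)/2}\mu_n$, and hence
\begin{equation}\label{eq:mu}
\mu_j\asymp\mu_n\quad\text{for } n\le j\le4n,\qquad\qquad\sum_{j\ge n}\mu_j\lesssim n\mu_n .
\end{equation}

\begin{lemma}[Upper bound from a trace]\label{lem:upper}
Let $\bphi_1,\dots,\bphi_M\in\R^d$ be the rows of a random matrix with independent columns, whose entries satisfy $\E\,\bphi_m(a)^4\lesssim1$. Let $0\le\theta_m\lesssim\mu_m$ be deterministic, and put $\m A=\frac1d\sum_m\theta_m\bphi_m\bphi_m^\top$. With probability $1-O(d^{-1}\log d)$, we have $\lambda_j(\m A)\lesssim\mu_j$ for all $j\in[d]$.
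\end{lemma}

\begin{proof}
Let $2n-1\le d$, and let $\m A_n$ be the part of the sum with $m\ge n$. Since $\m A-\m A_n$ has rank at most $n-1$, Weyl's inequality gives
\[
\lambda_{2n-1}(\m A)\le\lambda_n(\m A_n)\le\frac{\tr\m A_n}{n}.
\]
The trace of $\m A_n$ is the average of the $d$ independent variables $\xi_a=\sum_{m\ge n}\theta_m\bphi_m(a)^2$. By the triangle inequality in $L^2$ and \eqref{eq:mu}, $\|\xi_a\|_{L^2}\le C_0n\mu_n$ for a constant $C_0$. Chebyshev's inequality shows that $\tr\m A_n\le2C_0n\mu_n$, and so $\lambda_{2n-1}(\m A)\le2C_0\mu_n$, with probability at least $1-1/d$.

Take a union bound over $n=1,2,4,\dots$ with $2n-1\le d$. Each $j\in[d]$ lies in $[2n-1,4n-2]$ for one of these $n$, and then $\lambda_j(\m A)\le2C_0\mu_n\lesssim\mu_j$.
\end{proof}

\begin{lemma}[Lower bound from a Frobenius norm]\label{lem:lower}
Put $\kappa=3^{-p}/16$ and let $1\le n\le\kappa d$. Let $\m Z\in\R^{n\times d}$ have independent columns $\m z_a$ with $\E\,\m z_a\m z_a^\top=\m I$, and entries with fourth moments at most $3^p$. The number $N$ of eigenvalues of $\frac1d\m Z^\top\m Z$ in $[\frac12,\infty)$ satisfies
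\[
\E N\ge\frac{3n}4,\qquad\qquad\prob\Big(N<\frac n2\Big)\lesssim\min\Big\{\frac nd,\ \frac d{n^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The $n\times n$ matrix $\bSigma=\frac1d\sum_a\m z_a\m z_a^\top$ has the same nonzero eigenvalues as $\frac1d\m Z^\top\m Z$. Its mean is $\m I$, and by Cauchy--Schwarz each of its entries has variance at most $3^p/d$. Each of its $n-N$ eigenvalues below $\frac12$ contributes at least $\frac14$ to $\|\bSigma-\m I\|_F^2$. Therefore
\[
\E(n-N)\le4\,\E\|\bSigma-\m I\|_F^2\le\frac{4\cdot3^pn^2}{d}\le\frac n4 .
\]
This proves the first claim, and Markov's inequality gives $\prob(N<n/2)\le8\cdot3^pn/d$.

By interlacing, deleting one summand of $\bSigma$ lowers $N$ by $0$ or $1$, so replacing one column changes $N$ by at most $1$. Revealing the columns in turn thus writes $N-\E N$ as a sum of $d$ martingale increments bounded by $1$. Hence $\operatorname{Var}N\le d$, and Chebyshev's inequality gives $\prob(N<n/2)\le16d/n^2$.
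\end{proof}

For the sum \eqref{eq:linear}, Lemma~\ref{lem:upper} with $\bphi_i=\m r_i$ is the upper bound. For the lower bound, let $n$ be even and let $\m Z$ consist of the first $n$ rows of $\W$. Then $\K\succeq\frac{h_n}d\m Z^\top\m Z$, so $\lambda_{n/2}(\K)\ge h_n/2$ whenever $N\ge n/2$. In higher degree we argue in the same way, with entrywise products of rows in place of rows.

\section{Higher order case: polynomial activations}

We first find the analogue of \eqref{eq:linear}. Let $\m w_1,\dots,\m w_d$ be the columns of $\W$, and put $\beta_k(\m w)=\E_{\x}f^{(k)}(\m w^\top\x)$. For a tuple $\m i=(i_1,\dots,i_k)\in[v]^k$ with $0\le k\le p$, define $h_{\m i}=h_{i_1}\cdots h_{i_k}$ and $\bphi_{\m i}\in\R^d$ by
\[
\bphi_{\m i}(a)=\beta_k(\m w_a)\,W_{i_1a}\cdots W_{i_ka}.
\]
Repeated indices are allowed, and empty products equal $1$.

\begin{lemma}\label{lem:expand}
We have $\E\,\bphi_{\m i}(a)^4\lesssim1$ and
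\begin{equation}\label{eq:expand}
\K=\frac1d\sum_{k=0}^p\sum_{\m i\in[v]^k}\frac{h_{\m i}}{k!}\,\bphi_{\m i}\bphi_{\m i}^\top .
\end{equation}
\end{lemma}

\begin{proof}
If $U,V$ are centered and jointly Gaussian with $\E[UV]=\gamma$, then
\[
\E e^{sU+tV}=e^{\gamma st}\,\E e^{sU}\,\E e^{tV}=\sum_{k\ge0}\frac{\gamma^k}{k!}\,\E[s^ke^{sU}]\,\E[t^ke^{tV}].
\]
Apply the differential operator $f(\partial_s)f(\partial_t)$ at $s=t=0$. Since $f(\partial_s)(s^ke^{sU})|_{s=0}=f^{(k)}(U)$, as one checks on monomials, we obtain
\begin{equation}\label{eq:mehler}
\E[f(U)f(V)]=\sum_{k=0}^p\frac{\gamma^k}{k!}\,\E f^{(k)}(U)\,\E f^{(k)}(V).
\end{equation}
For fixed $\W$, take $U=\m w_a^\top\x$ and $V=\m w_b^\top\x$, so that $\gamma=\sum_ih_iW_{ia}W_{ib}$. Multiplying out $\gamma^k$ gives the $(a,b)$ entry of \eqref{eq:expand}.

The factor $\beta_k(\m w_a)$ is a polynomial, determined by $f$, in the variance $\sum_ih_iW_{ia}^2$ of $U$. For each fixed $q\ge1$, the $L^q$ norm of this variance is at most $\|W_{11}^2\|_{L^q}\sum_ih_i\lesssim1$. H\"older's inequality now bounds the fourth moment of $\bphi_{\m i}(a)$.
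\end{proof}

\subsection{Principal term}

For a $p$-element set $S\subset[v]$, put $h_S=\prod_{i\in S}h_i$ and $\m r_S(a)=\prod_{i\in S}W_{ia}$. The function $\beta_p$ is the nonzero constant $f^{(p)}$. Keeping in \eqref{eq:expand} only the tuples of $p$ distinct indices, we get
\begin{equation}\label{eq:principal}
\K\succeq\beta_p^2\,\K_0,\qquad\text{where}\quad\K_0=\frac1d\sum_{S\subset[v],\ |S|=p}h_S\,\m r_S\m r_S^\top .
\end{equation}
Lemma~\ref{lem:lower} will bound a fixed fraction of the eigenvalues of $\K_0$ from below. The next lemma carries that bound to the smallest one.

\begin{lemma}[Sums of random projections]\label{lem:proj}
Let $\m P_1,\dots,\m P_L$ be independent random orthogonal projections on $\R^d$ with $\E\m P_\ell\succeq\rho\m I$, where $\rho>0$. Then $\sum_{\ell}\m P_\ell\succeq\frac14\m I$ with probability at least $1-4de^{-\rho L}$.
\end{lemma}

\begin{proof}
Put $\m R_0=\m I$ and $\m R_\ell=(\m I-\m P_\ell)\m R_{\ell-1}$. By independence,
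\[
\E\|\m R_\ell\|_F^2=\E\tr\big[\m R_{\ell-1}^\top(\m I-\E\m P_\ell)\m R_{\ell-1}\big]\le(1-\rho)\,\E\|\m R_{\ell-1}\|_F^2 .
\]
So $\E\|\m R_L\|_F^2\le de^{-\rho L}$, and by Markov's inequality $\|\m R_L\|\le\frac12$ with the stated probability.

For any $\m u\in\R^d$, the two terms on the right of
\[
\m u-\m R_\ell\m u=\m P_\ell\m u+(\m I-\m P_\ell)(\m u-\m R_{\ell-1}\m u)
\]
are orthogonal, so $\|\m u-\m R_\ell\m u\|^2\le\|\m P_\ell\m u\|^2+\|\m u-\m R_{\ell-1}\m u\|^2$. When $\|\m R_L\|\le\frac12$, summing over $\ell$ gives
\[
\sum_{\ell=1}^L\m u^\top\m P_\ell\m u=\sum_{\ell=1}^L\|\m P_\ell\m u\|^2\ge\|\m u-\m R_L\m u\|^2\ge\tfrac14\|\m u\|^2 . \qedhere
\]
\end{proof}

\begin{proposition}[Principal term]\label{prop:principal}
Under the hypotheses of Theorem~\ref{thm:main}, for large $d$ the following hold with probability $1-O(d^{-1/3})$. We have $\lambda_j(\K_0)\gtrsim\mu_j$ for all $1\le j\le\kappa d/4$, and if $p\ge2$ then $\lambda_d(\K_0)\gtrsim(d\log d)^{-\alpha}$.
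\end{proposition}

\begin{proof}
For a family $\cS$ of $p$-element subsets of $[v]$, let $\m Z_{\cS}$ be the matrix with rows $\m r_S$, $S\in\cS$, and put
\[
\m G_{\cS}=\frac1d\m Z_{\cS}^\top\m Z_{\cS}=\frac1d\sum_{S\in\cS}\m r_S\m r_S^\top .
\]
The columns of $\m Z_{\cS}$ are independent, $\E[\m r_S(a)\m r_T(a)]=1_{\{S=T\}}$, and $\E\,\m r_S(a)^4=3^p$. Thus Lemma~\ref{lem:lower} applies whenever $|\cS|\le\kappa d$.

For $p=1$ let $\cS_n=\{\{1\},\dots,\{n\}\}$, and for $p\ge2$ let $\cS_n$ be the family of Lemma~\ref{lem:count}(ii). If $d$ is large and $n\le d$, the hypothesis on $v$ ensures that $\cS_n$ consists of $n$ subsets of $[v]$. Each of them has $h_S\gtrsim\mu_n$.

\medskip
\noindent\textit{Step 1: Lower bound on $\lambda_j(\K_0)$ for $j\le\kappa d/4$.}

Apply Lemma~\ref{lem:lower} to $\m Z_{\cS_n}$ for $n=2,4,8,\dots$ with $n\le\kappa d$. Use the bound $n/d$ for $n\le d^{2/3}$ and the bound $d/n^2$ for larger $n$. The failure probabilities are then dominated by two geometric series with sum $O(d^{-1/3})$. Outside these events,
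\[
\lambda_{n/2}(\K_0)\gtrsim\mu_n\,\lambda_{n/2}(\m G_{\cS_n})\ge\mu_n/2
\]
for all such $n$. Given $j\le\kappa d/4$, choose the $n$ with $2j\le n<4j$. Then $\lambda_j(\K_0)\ge\lambda_{n/2}(\K_0)\gtrsim\mu_j$ by \eqref{eq:mu}.

\medskip
\noindent\textit{Step 2: The mean of a spectral projection.}

Now let $p\ge2$ and $n=\lfloor\kappa d\rfloor$. Let $\m P$ be the spectral projection of $\m G_{\cS_n}$ for the interval $[\frac12,\infty)$, so that $\m G_{\cS_n}\succeq\frac12\m P$. By Lemma~\ref{lem:count}(ii), each set in $\cS_n$ has exactly one element above a common threshold $t_n$. Fix $a\in[d]$ and change the sign of $W_{ia}$ for all $i>t_n$. This preserves the law of $\W$ and negates column $a$ of $\m Z_{\cS_n}$. It therefore conjugates $\m G_{\cS_n}$ and $\m P$ by a diagonal sign matrix, and negates $P_{ab}$ for every $b\ne a$. Hence $\E\m P$ is diagonal. Permuting the columns of $\W$ shows that its diagonal entries are equal. By Lemma~\ref{lem:lower}, for large $d$,
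\[
\E\m P=\frac{\E\tr\m P}{d}\,\m I\succeq\frac{3n}{4d}\,\m I\succeq\frac\kappa2\,\m I .
\]

\medskip
\noindent\textit{Step 3: Lower bound on $\lambda_d(\K_0)$.}

Let $L=\lceil4\kappa^{-1}\log d\rceil$. For $\ell\in[L]$, let $\cS^{(\ell)}$ be the family obtained from $\cS_n$ by relabelling each index $i$ as $L(i-1)+\ell$. This multiplies an index by at most $L$. The new indices are thus $O(d^{1/p+\epsilon/2}\log d)$ by Lemma~\ref{lem:count}(ii), so they lie in $[v]$ for large $d$. Moreover, each $S\in\cS^{(\ell)}$ has
\[
h_S\gtrsim L^{-p\alpha}\mu_n\asymp(d\log d)^{-\alpha}.
\]
Different $\ell$ use different residue classes modulo $L$, and hence disjoint sets of rows of $\W$. So the families $\cS^{(\ell)}$ are disjoint, and the matrices $\m G_{\cS^{(\ell)}}$ are independent copies of $\m G_{\cS_n}$. Their spectral projections $\m P_\ell$ for $[\frac12,\infty)$ are independent copies of $\m P$. By Step~2 and Lemma~\ref{lem:proj} with $\rho=\kappa/2$, with probability at least $1-4/d$,
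\[
\sum_{\ell=1}^L\m G_{\cS^{(\ell)}}\succeq\frac12\sum_{\ell=1}^L\m P_\ell\succeq\frac18\,\m I .
\]
Keeping in $\K_0$ only the sets of these $L$ families gives $\lambda_d(\K_0)\gtrsim(d\log d)^{-\alpha}$.
\end{proof}

\subsection{Upper bound for all terms}

\begin{proposition}\label{prop:upper}
For any $v$, with probability $1-O(d^{-1}\log d)$, we have $\lambda_j(\K)\lesssim\mu_j$ for all $j\in[d]$.
\end{proposition}

\begin{proof}
List the tuples in \eqref{eq:expand}, of all lengths together, in order of nondecreasing product $i_1\cdots i_k$. By Lemma~\ref{lem:count}(i), the weight $h_{\m i}/k!$ of the $m$-th tuple is $O(\mu_m)$. The entries $\bphi_{\m i}(a)$ depend only on $\m w_a$, and they have bounded fourth moments by Lemma~\ref{lem:expand}. So Lemma~\ref{lem:upper} applies to \eqref{eq:expand}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
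Proposition~\ref{prop:upper} is \eqref{eq:upper}. Proposition~\ref{prop:principal} and \eqref{eq:principal} give \eqref{eq:lower} and \eqref{eq:edge} for a small enough $c\le\kappa/4$. The failure probabilities add up to $O(d^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pxz}]
Take $c_1=c$, and note that $d^{-1/3}=O(\log^{-4}d)$. The bounds \eqref{eq:pxzhead} follow from \eqref{eq:upper} and \eqref{eq:lower}. In the range of \eqref{eq:pxztail} we have $\log(j+1)\ge1$ for large $d$. So \eqref{eq:upper} gives its upper bound, and \eqref{eq:lower} gives its lower bound for $j\le cd$. For $cd<j\le d$, \eqref{eq:edge} gives
\[
\lambda_j(\K)\ge\lambda_d(\K)\gtrsim\big(j\log(j+1)\big)^{-\alpha}\ge\big(j\log^2(j+1)\big)^{-\alpha}. \qedhere
\]
\end{proof}

\appendix
\section{Counting lattice points}

\begin{lemma}\label{lem:count}
\textup{(i)} List the tuples in $[v]^0\cup\dots\cup[v]^p$ in order of nondecreasing product. The product $X$ of the $m$-th tuple satisfies $X^{-\alpha}\lesssim\mu_m$.

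\textup{(ii)} Let $p\ge2$ and $\epsilon>0$. For every $n\ge1$ there are a number $t_n$ and a family $\cS_n$ of $n$ distinct $p$-element subsets of $\N$ such that each $S\in\cS_n$ has exactly one element larger than $t_n$, and
\[
\prod_{i\in S}i^{-\alpha}\gtrsim\mu_n,\qquad\qquad\max S\lesssim n^{1/p+\epsilon/2}.
\]
\end{lemma}

\begin{proof}
(i) For $k\ge1$, the number of tuples in $\N^k$ with product at most $X$ is at most
\[
\sum_{i_1,\dots,i_{k-1}\le X}\frac{X}{i_1\cdots i_{k-1}}\le X(1+\log X)^{k-1}.
\]
Hence $m\le(p+1)X(1+\log X)^{p-1}$. If $X\le m$, this gives $X\gtrsim m/\log^{p-1}(m+1)$. If $X>m$, the same bound is immediate.

(ii) Let $\delta=\min\{\epsilon,1\}/p^2$ and $X\ge1$. For each $k\in[p-1]$, choose an integer $i_k$ in
\[
I_k=\big(X^{1/p-k\delta},\ X^{1/p-(k-1)\delta}\big].
\]
Then $Y=X/(i_1\cdots i_{p-1})$ satisfies $X^{1/p}\le Y\le X^{1/p+\delta p(p-1)/2}\le X^{1/p+\epsilon/2}$. Choose an integer $i_p\in(Y,2Y]$, which can be done in at least $\lfloor Y\rfloor\ge Y/2$ ways. The set $\{i_1,\dots,i_p\}$ has product at most $2X$, its largest element is at most $2X^{1/p+\epsilon/2}$, and only $i_p$ exceeds $X^{1/p}$.

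The intervals $I_1,\dots,I_{p-1}$ and $(X^{1/p},\infty)$ are disjoint, so different choices give different $p$-element sets. Since $\sum_{a<i\le b}1/i\ge\log(b/(2a))$ for $1\le a\le b$, the number of these sets is at least
\[
\frac X2\prod_{k=1}^{p-1}\ \sum_{i\in I_k\cap\N}\frac1i\ \ge\ \frac X2\Big(\frac\delta2\log X\Big)^{p-1}
\qquad\text{whenever } X\ge 4^{1/\delta}.
\]
Now take $X=Bn/\log^{p-1}(n+1)$. If the constant $B$ is large enough, then for every $n\ge1$ we have $X\ge\max\{4^{1/\delta},\sqrt{n+1}\}$, and the number of sets is at least $\frac B2(\delta/4)^{p-1}n\ge n$. Let $\cS_n$ consist of any $n$ of them, and let $t_n=X^{1/p}$. The two stated bounds hold because $X^{-\alpha}=B^{-\alpha}\mu_n$ and $X\lesssim n$.
\end{proof}

\end{document}
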